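\documentclass[12pt]{article}
\usepackage{latexsym,amssymb,amsmath}
\usepackage[margin=27mm]{geometry}

\newtheorem{nummer}{\hspace*{-0.33em}}[section]
\newenvironment{Def}{\begin{nummer}\textnormal{\textbf{Definition.}}\normalfont}{\end{nummer}}
\newenvironment{Example}{\begin{nummer}\textnormal{\textbf{Example.}}\normalfont}{\end{nummer}}
\newenvironment{Lemma}{\begin{nummer}\textnormal{\textbf{Lemma.}}}{\end{nummer}}
\newenvironment{Prop}{\begin{nummer}\textnormal{\textbf{Proposition.}}}{\end{nummer}}
\newenvironment{Theorem}{\begin{nummer}\textnormal{\textbf{Theorem.}}}{\end{nummer}}
\newenvironment{Cor}{\begin{nummer}\textnormal{\textbf{Corollary.}}}{\end{nummer}}
\newenvironment{Proof}{\par\smallskip\noindent\textbf{Proof.}}{\hfill$\Box$\par\medskip}

\def\CC{\mathcal C}
\def\XX{\mathcal X}
\def\E{\mathbf E}
\def\rr{\varrho}

\begin{document}

\title{\sc One Extra Bit Makes Discrete MDL\\ Converge Almost as Fast as Bayes}
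\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Let a sequence be generated by an unknown member of a countable class of
stochastic processes, and let this member have a description of $k$ bits.
The Bayes mixture predicts the sequence with total expected square loss
$O(k)$. For two-part MDL, Poland and Hutter proved the bound $O(2^k)$ and
showed that it is attained. We prove that the exponential gap can always
be removed by changing the code for the models. For every countable class
of semimeasures and every prefix code for it, there is another prefix
code, longer by at most one bit on each model, under which MDL has total
loss $O(k\log k\,(\log\log k)^3)$. The new code is deterministic, does not
depend on the data or on a time horizon, and works for all measures in the
class simultaneously. No independence, stationarity or identifiability is
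assumed. The bound holds for static and dynamic MDL, under any tie-breaking
rule, and is optimal up to the logarithmic factors. The code is obtained by
giving short additional names to randomly chosen models, where the law of
the choice solves a fixed point equation.
\end{abstract}

\centerline{\bf\small Keywords}
\begin{quote}\small
Minimum Description Length, Two-Part Codes, Sequence Prediction,
Convergence Speed, Choice of Prior, Probabilistic Method.
\end{quote}

\section{Introduction}

A learner who is given a class of models can predict by averaging over all
of them, or by choosing one. Bayes mixtures do the former. The Minimum
Description Length (MDL) principle \cite{WB68,Ris78,Gru07} does the latter:
it fixes a code for the models and takes the model which minimizes the
length of its own codeword plus the code length of the data under it. This
is what is done whenever a model is fitted by penalized maximum likelihood.
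It is therefore a basic question how much predictive accuracy is lost by
choosing instead of averaging.

Poland and Hutter \cite{PH04,PH05} posed this question for countable
classes of arbitrary processes. If the true distribution $\mu$ belongs to
the class and has prior weight $w_\mu$, then the total expected square loss
of the mixture is at most $\ln w_\mu^{-1}$, by Solomonoff's theorem
\cite{Sol78}. They showed that the total loss of MDL is finite as well, but
that it can be of order $w_\mu^{-1}$. They went on to ask for which classes
the two methods are comparable \cite{PH06}, and obtained linear bounds in
$\ln w_\mu^{-1}$ for Bernoulli classes under conditions on the weights.

The published bounds that we know for arbitrary countable classes are all
exponential in the description length. Li, Mao, Teng and Yang
\cite{LMTY26} allow an additive optimization error and a penalty
multiplied by any $\lambda\ge1$, and find that the worst case is still of
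order $w_\mu^{-1}$. For computable measures and the penalty $3K(\nu)$,
Milovanov \cite{Mil20} proves a bound exponential in the Kolmogorov
complexity $K(\mu)$. Hutter \cite{Hut09} proves convergence in total
variation. For i.i.d.\ classes there are good bounds on the loss at a
single time $t$ \cite{BC91,Zha06}, but they are of order
$t^{-1}\ln w_\mu^{-1}$ and have infinite sum. Poland \cite{Pol06} studies
a different learner, which samples its model from the posterior.

In these bounds the weights are given in advance. In MDL, however, the
code is part of the method, and it is designed with the class in view. So
we ask how well MDL can do with a \emph{good} code. (For mixtures, the
existence of good priors on arbitrary classes has been studied by Ryabko
\cite{Rya18}.) Our answer is Theorem~\ref{thMain}. For \emph{every}
countable class and all weights $w$, there are weights $v\ge w/2$ with
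$\sum_\nu v_\nu\le1$ for which the total loss of MDL is
\[
  O\big(k\log k\,(\log\log k)^3\big),\qquad k=\max\{16,\log w_\mu^{-1}\},
\]
for all measures $\mu$ in the class. The constant is absolute. Thus any
given prior may be kept up to one bit, and on no class is the best
two-part code exponentially worse than Solomonoff's bound.

The idea is as follows. MDL has large loss when many wrong models take
turns in the lead. They can be kept out of the lead by raising the weight
of a model which predicts well on the strings concerned. This is
affordable, since a model can only cause errors in proportion to its
weight. But a raised model causes new errors when some other model is true,
and these call for further repairs. We therefore raise weights at random,
and choose the law of this choice by a fixed point argument, so that it
anticipates the errors that it will itself produce. A bound on the expected
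loss for each $\mu$ would not yet give one code for all $\mu$, because
there may be $2^k$ models with descriptions of $k$ bits. The main work is
to arrange that the code fails for $\mu$ with probability less than
$w_\mu$.

Section~\ref{secPN} fixes notation. Section~\ref{secMDL} defines the
predictors and bounds their loss by a sum with one term per model.
Section~\ref{secCover} proves a covering lemma, which is used in
Section~\ref{secFix} to construct the law of the weights.
Section~\ref{secMain} contains the convergence theorem,
Section~\ref{secApp} draws consequences, and Section~\ref{secConc}
concludes.

\section{Prerequisites and Notation}\label{secPN}

Our notation largely follows \cite{PH04}. The alphabet $\XX$ is finite,
$\XX^*$ is the set of strings, $\epsilon$ is the empty string, $\ell(x)$ is
the length of $x$, and $x'\prec x$ means that $x'$ is a proper prefix of
$x$. We write $\log$ for the binary logarithm and $u^+=\max\{u,0\}$. All
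constants in $O(\cdot)$ are absolute; in particular they do not depend on
$\XX$.

A function $\nu:\XX^*\to[0,1]$ with $\nu(x)\ge\sum_{a\in\XX}\nu(xa)$ for
all $x$ is a \emph{semimeasure}. It is a \emph{measure} if equality always
holds and $\nu(\epsilon)=1$. Throughout, $\CC$ is a nonempty countable
class of semimeasures with given weights $w_\nu>0$, where
$\sum_\nu w_\nu\le1$. The \emph{true distribution} $\mu\in\CC$ is a
measure. The total expected value of a nonnegative quantity $f$ which
depends on the past is
\[
  \sum_{t=1}^\infty\ \sum_{\ell(x)=t-1}\mu(x)f(x)\ =\ \sum_x\mu(x)f(x).
\]
In sums of this kind, terms whose first factor is zero are omitted. The
symbol $\E$ is reserved for expectations over the random choice of weights.

For $\varphi:\XX^*\to[0,\infty)$ with $\varphi(x)>0$, put
$\varphi(a|x)=\varphi(xa)/\varphi(x)$. We compare two predictions by their
squared Hellinger distance
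\[
  h_x(\varphi,\psi)=\sum_{a\in\XX}
  \Big(\sqrt{\varphi(a|x)}-\sqrt{\psi(a|x)}\Big)^2 .
\]
It does not change if $\varphi$ or $\psi$ is multiplied by a positive
constant, and $\sqrt{h_x}$ obeys the triangle inequality.

The next lemma is a form of the exponential Hellinger bound of Hutter and
Muchnik \cite[Lemma~4]{HM07}, which builds on an idea of Vovk \cite{Vov87}.

\begin{Lemma}\label{lemHell}
Let $\alpha\le\kappa$ be positive multiples of measures. For $\alpha(x)>0$
put
\[
  \delta(x)=h_x(\alpha,\kappa),\qquad
  D(x)=\big(e^{\delta(x)/2}-1\big)\exp\Big(\tfrac12\sum_{x'\prec x}\delta(x')\Big).
\]
Let $\mu$ be a measure which vanishes wherever $\alpha$ does, and let $A$
be a finite set of strings. Then
\begin{align*}
 (i)&\quad \sum_x\alpha(x)D(x)\le\tfrac12\big(\kappa(\epsilon)-\alpha(\epsilon)\big),\\
 (ii)&\quad \sum_x\alpha(x)\delta(x)\le\alpha(\epsilon)\ln\big(\kappa(\epsilon)/\alpha(\epsilon)\big),\\
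 (iii)&\quad \exp\Big(\tfrac12\sum_{x\in A}\mu(x)\delta(x)\Big)-1\le\sum_{x\in A}\mu(x)D(x).
\end{align*}
\end{Lemma}

\begin{Proof}
We have
$\sum_a\sqrt{\alpha(a|x)\kappa(a|x)}=1-\delta(x)/2\le e^{-\delta(x)/2}$.
Hence the sum of
$\sqrt{\alpha(z)\kappa(z)}\exp(\frac12\sum_{x\prec z}\delta(x))$ over
$z\in\XX^n$ does not increase with $n$. Since
$\alpha\le\sqrt{\alpha\kappa}$, it follows that
\begin{equation}\label{eqHM}
  \sum_{z\in\XX^n}\alpha(z)\exp\Big(\tfrac12\sum_{x\prec z}\delta(x)\Big)
  \le\sqrt{\alpha(\epsilon)\kappa(\epsilon)} .
\end{equation}
By telescoping, the left side equals
$\alpha(\epsilon)+\sum_{\ell(x)<n}\alpha(x)D(x)$. The right side is at most
$\frac12(\alpha(\epsilon)+\kappa(\epsilon))$, which gives $(i)$. Dividing
(\ref{eqHM}) by $\alpha(\epsilon)$ and using Jensen's inequality gives
$(ii)$.

For $(iii)$, let $n$ exceed the lengths of all strings in $A$. For
$z\in\XX^n$ with $\mu(z)>0$, telescoping over the prefixes in $A$ and using
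$\delta\ge0$ shows
\[
  \exp\Big(\tfrac12\sum_{x\prec z,\,x\in A}\delta(x)\Big)-1
  \le\sum_{x\prec z,\,x\in A}D(x).
\]
Average over $z$ with respect to $\mu$ and apply Jensen's inequality.
\end{Proof}

With $\alpha=w_\mu\mu$ and $\kappa=\sum_\nu w_\nu\nu$, part $(ii)$ is the
bound $\ln w_\mu^{-1}$ for a Bayes mixture of measures.

\section{MDL Estimator and Choice of Weights}\label{secMDL}

Let $v=(v_\nu)_{\nu\in\CC}$ be positive weights with finite sum. The
two-part MDL estimator is
\[
  \rr_v(x)=\max_{\nu\in\CC}v_\nu\nu(x).
\]
A model attaining the maximum is a \emph{maximizer} at $x$. We call $\nu$
a \emph{near-maximizer} at $x$ if $v_\nu\nu(x)>\frac12\rr_v(x)$, that is,
if its two-part code length is within less than one bit of the optimum.
If $\rr_v(x)>0$, there are only finitely many near-maximizers, and they
include all maximizers.

\begin{Def}\label{defLoss}
The \emph{dynamic} MDL prediction at $x$ is $\rr_v(a|x)$. A \emph{static}
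MDL prediction at $x$ is $\nu(a|x)$, where $\nu$ is any near-maximizer at
$x$. For $\varphi(x)>0$ and $\rr_v(x)>0$, let $H_x(\varphi,v)$ be the
largest of the numbers $h_x(\varphi,\rr_v)$ and $h_x(\varphi,\nu)$, where
$\nu$ ranges over the near-maximizers at $x$. The \emph{total loss} under
a measure $\mu\in\CC$ is
\[
  H(\mu,v)=\sum_x\mu(x)H_x(\mu,v).
\]
\end{Def}

These are the predictors of \cite{PH04}, except that we do not insist on
exact maximization in the static case. Nothing changes if all weights are
multiplied by the same constant. Two examples show what good weights
cannot look like.

\begin{Example}\label{exClass}
The weights must depend on the class. Take any $v_1\ge\dots\ge v_N$. As in
\cite[Example~4.4]{PH04}, let $\nu_j$ be concentrated on
$1^{j-1}0^\infty$ for $j<N$, and let $\mu=\nu_N$ be concentrated on
$1^\infty$. For $j<N$, the model $\nu_j$ is a maximizer at $1^{j-1}$ and
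predicts the wrong symbol with certainty. So $H(\mu,v)\ge2(N-1)$.
\end{Example}

\begin{Example}\label{exLarge}
Some weights must change by a large factor. Fix $r\ge1$ and an integer
$M\ge1$. Let $\mu$ be the fair coin, with $w_\mu=1/(4r^2M)$. For each
binary string $z$ with $1\le\ell(z)\le M$, let $\nu_z$ be concentrated on
$z10^\infty$ and have weight $2^{-\ell(z)}/(2M)$. Suppose that
$w/r\le v\le rw$. Then $v_{\nu_x}\nu_x(x)>v_\mu\mu(x)$ whenever
$1\le\ell(x)\le M$, so every maximizer at such an $x$ is deterministic.
Predicting with maximizers gives total square loss at least
$M/2=w_\mu^{-1}/(8r^2)$.
\end{Example}

The loss of MDL depends on all weights jointly. The following lemma
separates them. If $\alpha$ is a lower bound for $\rr_v$ at $x$, then each
model is charged only for the amount by which it would shift the
prediction of $\alpha$ when added to it.

\begin{Lemma}\label{lemLocal}
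Let $\CC$ be a finite class of measures, let $\alpha$ be a positive
multiple of a measure, and let $0<\alpha(x)\le\rr_v(x)$. Then
\[
  H_x(\alpha,v)\le36\sum_{\nu\in\CC}h_x(\alpha,\alpha+v_\nu\nu).
\]
\end{Lemma}

\begin{Proof}
For $u,u'\ge0$ and $p\in[0,1]$ we have
\begin{equation}\label{eqSqrt}
  \big|\sqrt{(1-p)u+pu'}-\sqrt u\big|\ \ge\ \tfrac p2\,\big|\sqrt{u'}-\sqrt u\big|.
\end{equation}
Indeed, the squares of the two terms on the left differ by $p|u'-u|$, and
the two terms add up to at most $2(\sqrt u+\sqrt{u'})$.

Write $\kappa_\nu=\alpha+v_\nu\nu$. If $\nu$ is a near-maximizer, then
$\kappa_\nu(a|x)=(1-p)\alpha(a|x)+p\nu(a|x)$ with
$p=v_\nu\nu(x)/\kappa_\nu(x)\ge\frac13$. By (\ref{eqSqrt}),
$h_x(\alpha,\nu)\le36\,h_x(\alpha,\kappa_\nu)$.

For $\kappa=\alpha+\rr_v$, the same argument with $p\ge\frac12$ gives
$h_x(\alpha,\rr_v)\le16\,h_x(\alpha,\kappa)$. Fix a symbol $a$. If
$\kappa(a|x)\le\alpha(a|x)$, let $\nu$ be a maximizer at $x$; then
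$\kappa_\nu(a|x)\le\kappa(a|x)$. Otherwise let $\nu$ be a maximizer at
$xa$; then $\kappa_\nu(a|x)\ge\kappa(a|x)$. In both cases the term of $a$
in $h_x(\alpha,\kappa)$ is at most the term of $a$ in
$h_x(\alpha,\kappa_\nu)$. Hence
$h_x(\alpha,\kappa)\le\sum_\nu h_x(\alpha,\kappa_\nu)$.
\end{Proof}

\section{Random Covers}\label{secCover}

This section does not refer to prediction. Let $P$ be a finite set of
\emph{points} and $\Lambda\in[0,\infty)^P$. A \emph{Poisson sample} with
\emph{intensity} $\Lambda$ is a random multiset $S$ in which the points $c$
have independent Poisson multiplicities with means $\Lambda_c$. Sums over
$S$ count multiplicities, so that for real numbers $t_c$,
\begin{equation}\label{eqPoisson}
  \E\exp\Big(\sum_{c\in S}t_c\Big)=\exp\Big(\sum_{c\in P}\Lambda_c(e^{t_c}-1)\Big).
\end{equation}
Let $\Omega$ be a finite set of \emph{sites}. For a function $g$ on sites
we write $g(A)=\sum_{s\in A}g(s)$.

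The first lemma is a Poisson analogue of the tail bounds which follow from
Finner's generalized H\"older inequality \cite{Fin92,GLSS15}. We give a
direct proof.

\begin{Lemma}\label{lemTail}
Let $\beta>0$, $p_s\ge0$ and $\pi_{cs}\in[0,1]$ satisfy
\[
  \sum_sp_s\pi_{cs}\le1\ \text{ for all }c,\qquad
  \sum_c\Lambda_c\pi_{cs}\ge2\beta\ \text{ for all }s.
\]
Let $S$ be a Poisson sample with intensity $\Lambda$, and let $Z$ be the
sum of $p_s$ over those $s$ for which $\pi_{cs}=0$ for all $c\in S$. Then
$\ln\E e^{\beta Z}\le e^{-\beta}\sum_sp_s$.
\end{Lemma}

\begin{Proof}
Let $N_c(t)$, $0\le t\le1$, be independent Poisson processes with rates
$\Lambda_c$, whose values at time $1$ are the multiplicities of $S$. With
$0^0=1$, put
\[
  f_s(t)=\prod_c(1-\pi_{cs})^{N_c(t)},\qquad
  \gamma(t)=\ln\big(1+(e^\beta-1)e^{-2\beta(1-t)}\big),
\]
and $V(t)=\gamma(t)\sum_sp_sf_s(t)$. Then $\gamma(0)\le e^{-\beta}$,
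$\gamma(1)=\beta$ and $\gamma'=2\beta(1-e^{-\gamma})$. A jump of $N_c$
multiplies $e^V$ by $e^{-\gamma u_c}$, where
$u_c=\sum_sp_s\pi_{cs}f_s\in[0,1]$. By convexity,
$e^{-\gamma u_c}-1\le-u_c(1-e^{-\gamma})$. Therefore
\begin{align*}
  \frac d{dt}\E e^V
  &=\E\Big[e^V\Big(\gamma'\sum_sp_sf_s+\sum_c\Lambda_c(e^{-\gamma u_c}-1)\Big)\Big]\\
  &\le\E\Big[e^V\sum_sp_sf_s\Big(\gamma'-(1-e^{-\gamma})\sum_c\Lambda_c\pi_{cs}\Big)\Big]\le0 .
\end{align*}
Finally, $\beta Z\le V(1)$ and $V(0)\le e^{-\beta}\sum_sp_s$.
\end{Proof}

\begin{Def}\label{defCover}
A \emph{cover problem} consists of \emph{costs} $y_c>0$ for the points,
\emph{masses} $m(s)\ge0$ for the sites, and numbers $\chi_{cs}\in[0,1]$.
The cost of an intensity $\Lambda$ is $\sum_c\Lambda_cy_c$. A sample $S$
\emph{misses} the site $s$ if $\chi_{cs}=0$ for all $c\in S$.

A \emph{test of order $J$} is a set $A\subseteq\Omega$ with a function $g$
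on $A$, for which there is a map $s\mapsto c(s)$ from $A$ to $P$ that takes
at most $J$ values and satisfies
\[
  \chi_{c(s),s}=1\quad\text{and}\quad0\le g(s)\le m(s)/y_{c(s)}
  \qquad\text{for all }s\in A.
\]
\end{Def}

Restricting a test to a subset of $A$ gives a test of the same order.
Later, each possible true distribution will supply one test, and $g(s)$
will be the loss it can expect if $s$ is missed. We need one intensity
which passes every test with very high probability.

The requirement is related to stability in committee selection
\cite{CJMW19,JMW20}, which suggested the construction: no point should be
able to cover a mass of missed sites that is large compared to its cost.
To obtain concentration as well, we treat cheap points first and limit the
mass for which any one point is responsible.

\begin{Lemma}\label{lemCover}
Fix $\Omega$, $P$, the costs, and numbers $\beta\ge1$ and $G>0$. There is
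an intensity $\Lambda^*$ of cost at most $m(\Omega)/G$, depending
continuously on $(m,\chi)$, with the following property. For every test
$(A,g)$ of order $J$ there is a set $A'\subseteq A$ such that

$(i)$ $g(A')\le8\beta GJ$, and

$(ii)$ if $S$ is a Poisson sample with intensity $\Lambda\ge\Lambda^*$ and
$0<\eta<1$, then with probability at least $1-\eta$,
\[
  g\big(\{s\in A\setminus A':S\text{ misses }s\}\big)\le e^{-\beta}g(A)+4G\ln\eta^{-1}.
\]
\end{Lemma}

\begin{Proof}
Put $U=4\beta G$. Give each site a \emph{residual} $r_s$, initially $1$.
Process the points once, in a fixed order of nondecreasing cost. At the
point $c$, compute from the current residuals
\[
  M_c=\sum_sm(s)\chi_{cs}r_s,\qquad
  \tau_c=\frac{Uy_c}{\max\{M_c,Uy_c\}},\qquad
  \pi_{cs}=\tau_c\chi_{cs}r_s,
\]
set $\Lambda^*_c=4\beta(\tau_c^{-1}-1)$, and then decrease each $r_s$ by
$(1-\tau_c)\chi_{cs}r_s$. All these quantities are continuous in
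$(m,\chi)$, and $r_s,\pi_{cs}\in[0,1]$.

The step at $c$ decreases $\sum_sm(s)r_s$ by
$(M_c-Uy_c)^+=G\Lambda^*_cy_c$. This proves the bound on the cost. The same
step decreases $r_s$ by $\Lambda^*_c\pi_{cs}/(4\beta)$. Moreover,
\begin{equation}\label{eqCap}
  \sum_sm(s)\pi_{cs}=\tau_cM_c\le Uy_c .
\end{equation}

Given a test, let $\bar r_s$ be the residual of $s$ just after the step at
$c(s)$, and let $A'=\{s\in A:\bar r_s>\frac12\}$. Since $\chi_{c(s),s}=1$,
we have $\bar r_s=\pi_{c(s),s}$. By (\ref{eqCap}), the sites $s\in A'$ with
$c(s)=c$ have total mass at most $2Uy_c$, so they contribute at most $2U$
to $g(A')$. This proves $(i)$.

For $s\in A\setminus A'$, let $\pi'_{cs}=\pi_{cs}$ if $c$ is processed no
later than $c(s)$, and $\pi'_{cs}=0$ otherwise. Then
\[
  \sum_c\Lambda_c\pi'_{cs}\ge\sum_c\Lambda^*_c\pi'_{cs}=4\beta(1-\bar r_s)\ge2\beta .
\]
If $\pi'_{cs}>0$, then $y_c\le y_{c(s)}$ and thus $g(s)\le m(s)/y_c$. So
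(\ref{eqCap}) gives $\sum_sg(s)\pi'_{cs}\le U$ for every $c$. We may
therefore apply Lemma~\ref{lemTail} to $\pi'$ and $p_s=g(s)/U$ on
$A\setminus A'$. By Markov's inequality, with probability at least
$1-\eta$,
\[
  UZ\le\beta^{-1}e^{-\beta}g(A)+4G\ln\eta^{-1}.
\]
A missed site has $\pi'_{cs}=0$ for all $c\in S$, so it is counted in $Z$.
This proves $(ii)$.
\end{Proof}

\section{Construction of the Weights}\label{secFix}

In this section all members of $\CC$ are measures. For $i\ge4$ put
\[
  L_i=2^{2^i},\qquad b_i=\frac1{32i^2},\qquad
  \CC_i=\{\nu\in\CC:w_\nu\ge2^{-L_i}\}.
\]
The classes $\CC_i$ are finite and increase to $\CC$. Let $i(\nu)$ be the
least $i\ge4$ with $\nu\in\CC_i$. Fix $n\ge4$ with $\CC_n\neq\emptyset$. We
work with the class $\CC_n$ and with strings of length less than $n$. The
indices $4\le i\le n$ with $\CC_i\ne\emptyset$ are called \emph{scales}.
Scale $i$ uses the weights and the \emph{heights}
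\[
  Y_i=\{2^{-j}:0\le j<2L_i\},\qquad
  \Theta_i=\{2^{-j}:0\le j\le3\cdot2^i\},
\]
where $j$ is an integer. There are $R_i=3\cdot2^i+1$ heights, and the
smallest is $L_i^{-3}$. For all $i\ge4$ we have $b_iL_i\ge32$ and
$3\cdot2^i<L_i$. The latter implies:
\begin{equation}\label{eqRound}
  \text{if }L_i^{-3}2^{-L_i}\le z\le1,\text{ then }Y_i\text{ has exactly one element in }[z,2z).
\end{equation}

A \emph{point} is now a pair $c=(\nu,y)$, with cost $y$. It stands for a
name of length $\log y^{-1}$ for the model $\nu$. The given names are
$B=\{(\nu,w_\nu):\nu\in\CC_n\}$. Additional names will be sampled from
$P=P_n$, where $P_i=\CC_i\times Y_i\subseteq P$.

\begin{Def}
A \emph{state} consists of an intensity $\Lambda$ on $P$ of cost at most
$1$, together with a probability vector $q^i$ on $\CC_i$ for each scale
$i$.
\end{Def}

The states form a nonempty compact convex set of finite dimension. Given a
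state and a scale $i$, define the \emph{reference mixture}
\[
  \zeta_i=\sum_{\nu\in\CC_i}(w_\nu+q^i_\nu)\,\nu ,
\]
so that $\zeta_i(\epsilon)\le2$, and the set of sites
\[
  \Omega_i=\{s=(x,\theta):\ \ell(x)<n,\ \zeta_i(x)>0,\ \theta\in\Theta_i\}.
\]
This set does not depend on the state, since all $w_\nu$ are positive. The
site $(x,\theta)$ represents the possibility that $\rr_v(x)$ is about
$\theta\zeta_i(x)$.

For $c=(\nu,y)\in B\cup P$ and $s=(x,\theta)\in\Omega_i$, let
$\delta^i_c(s)$ and $D^i_c(s)$ be the numbers $\delta(x)$ and $D(x)$ of
Lemma~\ref{lemHell} for $\alpha=\theta\zeta_i$ and
$\kappa=\theta\zeta_i+y\nu$. Put
\[
  F_i(s)=\sum_{c\in B}D^i_c(s)+\sum_{c\in P}\Lambda_cD^i_c(s).
\]
This accounts for the errors at $s$ of all names, old and new, from all
scales. Both $B$ and $\Lambda$ have total cost at most $1$. So
Lemma~\ref{lemHell}$(i)$, applied at each height, yields
\begin{equation}\label{eqMass}
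  \sum_{s=(x,\theta)\in\Omega_i}\theta\zeta_i(x)F_i(s)\le R_i .
\end{equation}

The \emph{cover problem of scale $i$} has points $P_i$, sites $\Omega_i$,
and
\[
  m(s)=8\theta\zeta_i(x)F_i(s),\qquad
  \chi_{cs}=\min\Big\{1,\Big(\frac{y\nu(x)}{2\theta\zeta_i(x)}-1\Big)^+\Big\}.
\]
Thus $m(\Omega_i)\le8R_i$. Moreover, $\chi_{cs}=0$ if
$y\nu(x)\le2\theta\zeta_i(x)$, and $\chi_{cs}=1$ if
$y\nu(x)\ge4\theta\zeta_i(x)$. Let $\Lambda^{i,1}$ and $\Lambda^{i,2}$ be
the intensities of Lemma~\ref{lemCover} for this problem, with
\[
  G=G_i=8R_i/b_i\qquad\text{and with}\qquad\beta=3\cdot2^i
  \ \text{ and }\ \beta=i,\ \text{ respectively.}
\]
A third intensity on $P_i$ will keep $\rr_v$ above the smallest height:
\[
  \Lambda^{i,0}_{(\nu,y)}=\frac{b_i\,(w_\nu+q^i_\nu)}{4L_i\,y}.
\]
Each of the three has cost at most $b_i$. We extend them by zero to $P$.

\begin{Prop}\label{propFix}
There is a state such that
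\begin{equation}\label{eqFix}
  \Lambda=\sum_i\big(\Lambda^{i,0}+\Lambda^{i,1}+\Lambda^{i,2}\big)
\end{equation}
and such that, for every scale $i$ and every $\mu\in\CC_i$,
\begin{equation}\label{eqGamma}
  \Gamma^i_\mu:=\sum_{s=(x,\theta)\in\Omega_i}\theta\mu(x)F_i(s)\le R_i .
\end{equation}
\end{Prop}

\begin{Proof}
We define a map on states. Replace $\Lambda$ by the right side of
(\ref{eqFix}), which has cost at most $3\sum_ib_i<1$. Replace $q^i$, in the
manner of Nash \cite{Nas51}, by
\[
  \frac{q^i_\mu+(\Gamma^i_\mu-R_i)^+}{1+\sigma_i}\quad(\mu\in\CC_i),
  \qquad\text{where}\quad\sigma_i=\sum_{\nu\in\CC_i}(\Gamma^i_\nu-R_i)^+ .
\]
All sums involved are finite, and all denominators are positive. Together
with the continuity in Lemma~\ref{lemCover}, this shows that the map is
continuous. By Brouwer's theorem it has a fixed point. There (\ref{eqFix})
holds, and $q^i_\mu\sigma_i=(\Gamma^i_\mu-R_i)^+$ for all $\mu\in\CC_i$.

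Since $\sum_\mu q^i_\mu\mu\le\zeta_i$, inequality (\ref{eqMass}) gives
$\sum_\mu q^i_\mu\Gamma^i_\mu\le R_i$. Hence some $\mu$ has $q^i_\mu>0$ and
$\Gamma^i_\mu\le R_i$. This forces $\sigma_i=0$, which is (\ref{eqGamma}).
\end{Proof}

From now on we fix such a state. At scale $i$, a string $x$ is called
\emph{low} for a sample $S$ if $y\nu(x)<L_i^{-3}\zeta_i(x)$ for all
$(\nu,y)\in S$.

\begin{Lemma}\label{lemLow}
Let $S$ be a Poisson sample with intensity $\Lambda$, and let
$\zeta_i(x)>0$. Then $x$ is low for $S$ at scale $i$ with probability at
most $e^{-2L_i}$.
\end{Lemma}

\begin{Proof}
Put $u=L_i^{-3}\zeta_i(x)$. The models with $\nu(x)<u$ contribute at most
$2u\le\frac12\zeta_i(x)$ to $\zeta_i(x)$. For every other $\nu\in\CC_i$, the
number $z=u/\nu(x)$ lies in $[L_i^{-3}w_\nu,1]$. By (\ref{eqRound}) there
is $y\in Y_i$ with $u\le y\nu(x)<2u$. So the points with $y\nu(x)\ge u$
have total $\Lambda^{i,0}$-intensity at least
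\[
  \sum_{\nu\in\CC_i:\ \nu(x)\ge u}\frac{b_i(w_\nu+q^i_\nu)\nu(x)}{8L_i\,u}
  \ \ge\ \frac{b_iL_i^2}{16}\ \ge\ 2L_i .
\]
If $x$ is low, then $S$ contains none of these points.
\end{Proof}

\section{Static and Dynamic MDL}\label{secMain}

Keep the setting of Section~\ref{secFix}. Draw two independent Poisson
samples $S$ and $S'$ with intensity $\Lambda$, and give each model its
shortest name:
\begin{equation}\label{eqV}
  v_\nu=\max\{y:(\nu,y)\in B\cup S\cup S'\},\qquad\nu\in\CC_n .
\end{equation}
Two samples are used so that the errors caused by either one can be
suppressed by the other. For $\mu\in\CC$, let
$k_\mu=\max\{16,\log w_\mu^{-1}\}$.

\begin{Prop}\label{propFinite}
There is an absolute constant $C$ such that for each $\mu\in\CC_n$, with
probability at least $1-w_\mu/4$, MDL on $\CC_n$ with the weights
(\ref{eqV}) satisfies
\[
  \sum_{\ell(x)<n}\mu(x)H_x(\mu,v)\le C\,k_\mu\log k_\mu\,(\log\log k_\mu)^3 .
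\]
\end{Prop}

\begin{Proof}
Let $k=k_\mu$ and $\eta=w_\mu/32$. We work at the scale $i=i(\mu)$ and
drop this index from $L,R,G,\zeta,\Omega,F,\delta$ and $D$. We have
\begin{equation}\label{eqScale}
  2^i\le4\log k .
\end{equation}
For $i=4$ this holds because $k\ge16$, and for $i>4$ because $k>L_{i-1}$.
Only strings with $\ell(x)<n$ and $\mu(x)>0$ are considered below.

Call a site $(x,\theta)$ \emph{open} for a sample if $\theta=1$, or if the
part of the sample in $P_i$ misses the site. Write $\uplus$ for the union
of multisets with multiplicities added, and put
\begin{align*}
  T(S,S')&=\sum_{c\in B\uplus S}\ \ \sum_{s=(x,\theta)\text{ open for }S'}\mu(x)\delta_c(s),\\
  T_0(S,S')&=\sum_{(\nu,y)\in B\uplus S}\ \ \sum_{x\text{ low for }S'}\mu(x)\,h_x(\mu,w_\mu\mu+y\nu).
\end{align*}

\emph{Step 1: decomposition of the loss.}
Suppose first that $\rr_v(x)\ge L^{-3}\zeta(x)$, and let $\theta$ be the
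largest height with $\theta\zeta(x)\le\rr_v(x)$. If $\theta<1$, every
sampled point satisfies $y\nu(x)\le\rr_v(x)<2\theta\zeta(x)$. So in any
case $s=(x,\theta)$ is open for both samples. Each pair $(\nu,v_\nu)$ lies
in $B\cup S\cup S'$. The triangle inequality and Lemma~\ref{lemLocal} with
$\alpha=\theta\zeta$ therefore give
\[
  H_x(\mu,v)\le2h_x(\mu,\zeta)+2H_x(\zeta,v)
  \le2h_x(\mu,\zeta)+72\sum_{c\in B\uplus S\uplus S'}\delta_c(s).
\]
If instead $\rr_v(x)<L^{-3}\zeta(x)$, then $x$ is low for both samples, and
Lemma~\ref{lemLocal} with $\alpha=w_\mu\mu$ gives
\[
  H_x(\mu,v)\le36\sum_{(\nu,y)\in B\uplus S\uplus S'}h_x(\mu,w_\mu\mu+y\nu).
\]
By Lemma~\ref{lemHell}$(ii)$, $\sum_x\mu(x)h_x(\mu,\zeta)\le\ln(2/w_\mu)$.
Altogether,
\begin{equation}\label{eqSplit}
\begin{split}
  \sum_{\ell(x)<n}\mu(x)H_x(\mu,v)\le2\ln\frac2{w_\mu}
  &+72\big(T(S,S')+T(S',S)\big)\\
  &+36\big(T_0(S,S')+T_0(S',S)\big).
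\end{split}
\end{equation}

\emph{Step 2: low strings.}
Again by Lemma~\ref{lemHell}$(ii)$,
\[
  \sum_x\mu(x)h_x(\mu,w_\mu\mu+y\nu)\le\ln(1+y/w_\mu)\le y/w_\mu .
\]
The expected total cost of $B\uplus S$ is at most $2$. Since $S$ and $S'$
are independent and $w_\mu\ge2^{-L}$, Lemma~\ref{lemLow} gives
$\E T_0(S,S')\le2e^{-2L}/w_\mu\le2w_\mu$. Hence with probability at least
$1-\eta$,
\begin{equation}\label{eqT0}
  T_0(S,S')\le64 .
\end{equation}

\emph{Step 3: the errors caused by $S$.}
Put $g(s)=\mu(x)F(s)$. Let $X_\theta$ be the sum of $g$ over the sites of
height $\theta$ which are open for $S'$, and let $X=\sum_\theta X_\theta$.
Condition on $S'$ and fix $\theta$. Let $A_\theta$ be the set of strings
$x$ for which $(x,\theta)$ is open for $S'$, and put
$t_c=\frac12\sum_{x\in A_\theta}\mu(x)\delta_c(x,\theta)$. By
Lemma~\ref{lemHell}$(iii)$,
\[
  t_c\le e^{t_c}-1\le\sum_{x\in A_\theta}\mu(x)D_c(x,\theta).
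\]
With (\ref{eqPoisson}) and the definition of $F$, we obtain
\[
  \E\Big[\exp\Big(\sum_{c\in B\uplus S}t_c\Big)\ \Big|\ S'\Big]
  =\exp\Big(\sum_{c\in B}t_c+\sum_{c\in P}\Lambda_c(e^{t_c}-1)\Big)\le e^{X_\theta}.
\]
So $\sum_{c\in B\uplus S}t_c$ exceeds $X_\theta+\ln(R/\eta)$ with
probability at most $\eta/R$. Summing over the $R$ heights, we find that
with probability at least $1-\eta$,
\begin{equation}\label{eqT}
  T(S,S')\le2X+2R\ln(R/\eta).
\end{equation}

\emph{Step 4: the sites left open by $S'$.}
For $s=(x,\theta)$ put $z(s)=4\theta\zeta(x)/\mu(x)$, so that
$g(s)=m(s)/(2z(s))$. The sites with $\theta=1$ contribute at most $R$ to
$X$, by (\ref{eqGamma}). The sites with $z(s)>1$ contribute at most
$m(\Omega)/2\le4R$. Let $A$ be the set of the remaining sites.

For $s\in A$ we have $L^{-3}w_\mu\le z(s)\le1$, because
$\zeta\ge w_\mu\mu$. By (\ref{eqRound}) there is $y(s)\in Y_i$ with
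$z(s)\le y(s)<2z(s)$. The point $c(s)=(\mu,y(s))$ belongs to $P_i$ and
satisfies $\chi_{c(s),s}=1$ and $g(s)\le m(s)/y(s)$. The number of possible
values of $y(s)$ is at most
\[
  J=1+3\cdot2^i+\log w_\mu^{-1}=O(k).
\]
Thus $(A,g)$ is a test of order $J$. By (\ref{eqGamma}), $g(A)\le L^3R$.

By (\ref{eqFix}), the intensity of $S'$ is at least $\Lambda^{i,1}$ and at
least $\Lambda^{i,2}$. Apply Lemma~\ref{lemCover} with $\beta=3\cdot2^i$,
noting that $e^{-\beta}\le L^{-3}$. We get a set $A'\subseteq A$, not
depending on the sample, with $g(A')\le24\cdot2^iGJ$. With probability at
least $1-\eta$, the open sites of $A\setminus A'$ contribute at most
$R+4G\ln\eta^{-1}$ to $X$.

Now apply the lemma with $\beta=i$ to the test $(A',g)$. We get
$A''\subseteq A'$ with $g(A'')\le8iGJ$. With probability at least $1-\eta$,
the open sites of $A'\setminus A''$ contribute at most
$e^{-i}g(A')+4G\ln\eta^{-1}\le24GJ+4G\ln\eta^{-1}$. Hence with probability
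at least $1-2\eta$,
\begin{equation}\label{eqX}
  X\le6R+(8i+24)GJ+8G\ln\eta^{-1}.
\end{equation}

\emph{Step 5: conclusion.}
With probability at least $1-8\eta=1-w_\mu/4$, the bounds (\ref{eqT0}),
(\ref{eqT}) and (\ref{eqX}) hold, together with their counterparts in which
$S$ and $S'$ are exchanged. We have $R=O(2^i)$, $G=256i^2R$, $J=O(k)$ and
$\ln(R/\eta)=O(k)$. So the right side of (\ref{eqSplit}) is $O(i^32^ik)$,
and (\ref{eqScale}) completes the proof.
\end{Proof}

The failure probabilities are summable over the class. This yields the
main result.

\begin{Theorem}\label{thMain}
There is an absolute constant $C$ with the following property. Let $\CC$
be any countable class of semimeasures, with weights $w_\nu>0$ and
$\sum_\nu w_\nu\le1$. Then there are weights $v$ with
\[
  \sum_{\nu\in\CC}v_\nu\le1\qquad\text{and}\qquad
  v_\nu\ge\tfrac12w_\nu\ \text{ for all }\nu\in\CC,
\]
such that every measure $\mu\in\CC$ satisfies
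\[
  H(\mu,v)\le C\,k_\mu\log k_\mu\,(\log\log k_\mu)^3,
  \qquad k_\mu=\max\{16,\log w_\mu^{-1}\}.
\]
If all $w_\nu$ are powers of two, then so are all $v_\nu$.
\end{Theorem}

\begin{Proof}
We first reduce to measures. Fix $a_0\in\XX$ and add a new symbol $\bot$.
For $\nu\in\CC$, define a measure $\hat\nu$ over the larger alphabet by
$\hat\nu(\epsilon)=1$ and $\hat\nu(a_0x)=\nu(x)$ for $x\in\XX^*$, assigning
the missing probability at $\epsilon$ and at each $a_0x$ to the
continuation $\bot\bot\cdots$. The near-maximizers at $a_0x$ in the new
class correspond to those at $x$ in the old one, and the predictions of all
symbols in $\XX$ agree. The symbol $\bot$ only adds nonnegative terms to the
loss. So we may assume that $\CC$ consists of measures.

For each $n\ge4$ with $\CC_n\ne\emptyset$, carry out the construction above.
Put
\[
  W=\sum_{(\nu,y)\in S\uplus S'}y\sqrt{i(\nu)} .
\]
The intensities of scale $i$ only involve models with $i(\nu)\le i$. So by
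(\ref{eqFix}),
\[
  \E W\le2\sum_{i\ge4}3b_i\sqrt i=\frac3{16}\sum_{i\ge4}i^{-3/2}<\frac12 .
\]
With probability at least $1-\frac12-\sum_\mu w_\mu/4>0$, we have $W\le1$
and the bound of Proposition~\ref{propFinite} holds for all $\mu\in\CC_n$.
Fix such an outcome and call its weights $v^{(n)}$. Then
\[
  \sum_{\nu\in\CC_n}v^{(n)}_\nu\le2\qquad\text{and}\qquad
  w_\nu\le v^{(n)}_\nu\le w_\nu+i(\nu)^{-1/2}\quad(\nu\in\CC_n).
\]
Set $v^{(n)}_\nu=0$ outside $\CC_n$.

Along a subsequence, $v^{(n)}$ converges pointwise to some $v\ge w$ with
$\sum_\nu v_\nu\le2$. The convergence is uniform in $\nu$, because
$w_\nu+i(\nu)^{-1/2}$ exceeds any given positive number for only finitely
many $\nu$. Hence $\rr_{v^{(n)}}(x)\to\rr_v(x)$ for every $x$.

Let $\mu\in\CC$ and $\mu(x)>0$. Then $\rr_v(x)>0$, so the dynamic
predictions at $x$ converge. Near-maximizers are defined by a strict
inequality, so each near-maximizer for $v$ is eventually one for $v^{(n)}$.
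Therefore $H_x(\mu,v)\le\liminf_nH_x(\mu,v^{(n)})$ along the subsequence,
and Fatou's lemma gives the asserted bound on $H(\mu,v)$.

For $\nu\in\CC_n$, the weight $v^{(n)}_\nu$ is either $w_\nu$ or one of the
finitely many powers of two in $[w_\nu,1]$. The same is then true of
$v_\nu$. Finally replace $v$ by $v/2$, which changes no prediction.
\end{Proof}

The extra bit can be reduced to any positive fraction of a bit, if real
code lengths are allowed. For $0<\varepsilon\le1$, replace $b_i$ by
$\varepsilon b_i$ and start the scales at an index from which on
$\varepsilon b_iL_i\ge32$. The same proof gives $v\ge w/(1+\varepsilon)$,
with a constant $C$ depending on $\varepsilon$.

Poland and Hutter bound the square loss of four predictors: static and
dynamic MDL, each with or without normalization to a probability vector.
Their bounds range from $2w_\mu^{-1}$ to $32w_\mu^{-1}$
\cite[Corollary~5.2]{PH04}. With the new weights, all four become nearly
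logarithmic in $w_\mu^{-1}$.

\begin{Cor}\label{corSquare}
Let $v$ be as in Theorem~\ref{thMain}, and let $\varphi$ be a static or
dynamic MDL predictor for $v$, normalized or not. Then for every measure
$\mu\in\CC$,
\[
  \sum_x\mu(x)\sum_{a\in\XX}\big(\mu(a|x)-\varphi(a|x)\big)^2
  \le16C\,k_\mu\log k_\mu\,(\log\log k_\mu)^3 .
\]
\end{Cor}

\begin{Proof}
Normalization replaces the vector $\sqrt{\varphi(\cdot|x)}$ by a nearest
unit vector. (A zero prediction may be normalized arbitrarily.) Since
$\sqrt{\mu(\cdot|x)}$ is a unit vector, this multiplies $h_x$ by at most
$4$. All predicted values lie in $[0,1]$, where
$(u-u')^2\le4(\sqrt u-\sqrt{u'})^2$.
\end{Proof}

The following standard example shows that only the logarithmic factors can
be improved.

\begin{Example}
Let $\CC$ consist of the $2^k$ deterministic measures concentrated on the
sequences $z0^\infty$, $z\in\{0,1\}^k$, each with weight $2^{-k}$. For
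uniformly random $z$, any predictor has expected square loss at least
$\frac12$ in each of the first $k$ steps. So for every predictor, whether
based on MDL or not, some $\mu\in\CC$ causes total loss at least $k/2$.
\end{Example}

\section{Complexities and General Losses}\label{secApp}

By the Kraft inequality, weights which are powers of two and have sum at
most one correspond to prefix codes. Theorem~\ref{thMain} can therefore be
read as a statement about description lengths. We record it for finite
classes and for universal sequence prediction, where $K(\nu)$ is the prefix
complexity of $\nu$ and $\sum_\nu2^{-K(\nu)}\le1$ \cite{LV97}. For
brevity, we weaken the bound to $O(k\log^2k)$.

\begin{Cor}
$(i)$ Every class of $N\ge4$ measures has a prefix code with lengths at
most $\lceil\log N\rceil+1$ under which static and dynamic MDL have total
loss $O(\log N\,(\log\log N)^2)$ for each member.

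$(ii)$ Let $\CC$ be any class of enumerable semimeasures, for instance the
class of all computable measures. There is a prefix code for $\CC$ with
lengths at most $K(\nu)+1$ under which static and dynamic MDL have total
loss $O\big(1+K(\mu)\log^2(2+K(\mu))\big)$ for every measure $\mu\in\CC$.
\end{Cor}

For comparison, maximum likelihood can have loss of order $N$ in $(i)$, by
Example~\ref{exClass}. In $(ii)$ the code is not claimed to be computable.

Hellinger bounds also control decisions based on the predictions, as was
used for MDL in \cite{PH05}. Let $\lambda(a,d)\in[0,1]$ be the loss of a
decision $d$, taken from a finite set, when the next symbol is $a$. Let
$\mathrm{Loss}^\varphi_n$ be the $\mu$-expected loss in the first $n$ steps
of a rule which minimizes $\sum_a\varphi(a|x)\lambda(a,d)$.

\begin{Cor}
Let $v$ be as in Theorem~\ref{thMain}, and let $\varphi$ be a static or
dynamic MDL predictor for $v$. For all loss functions $\lambda$, all
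measures $\mu\in\CC$ and all $n$,
\[
  \mathrm{Loss}^\varphi_n-\mathrm{Loss}^\mu_n
  =O\Big(k_\mu\log^2k_\mu+\sqrt{\mathrm{Loss}^\mu_n\,k_\mu}\ \log k_\mu\Big).
\]
\end{Cor}

\begin{Proof}
Fix $x$ and write $\|\psi\|_d=(\sum_a\psi(a|x)\lambda(a,d))^{1/2}$. By the
triangle inequality, $\|\mu\|_d$ and $\|\varphi\|_d$ differ by at most
$u=H_x(\mu,v)^{1/2}$. If $d$ and $d'$ are the decisions for $\varphi$ and
$\mu$, then
\[
  \|\mu\|_d\le\|\varphi\|_d+u\le\|\varphi\|_{d'}+u\le\|\mu\|_{d'}+2u .
\]
Minkowski's inequality now gives
$(\mathrm{Loss}^\varphi_n)^{1/2}\le(\mathrm{Loss}^\mu_n)^{1/2}+2H(\mu,v)^{1/2}$.
Square this and apply Theorem~\ref{thMain}.
\end{Proof}

\section{Conclusions}\label{secConc}

The exponential loss of discrete MDL is caused by a mismatch between the
code and the class, and the mismatch can always be repaired. Every
countable class has a fixed two-part code for which a single selected
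model predicts within logarithmic factors of Solomonoff's bound. The code
can be taken at most one bit longer than any prescribed one.
Examples~\ref{exClass} and~\ref{exLarge} show that it has to depend on the
class, and that some descriptions may have to become much shorter.

We have not obtained an exactly linear bound, and we do not know whether
one holds. The factor $\log k$ arises because each of the $O(\log k)$
heights is treated separately. Of the three factors $\log\log k$, two come
from dividing the extra weight among the scales, and one from the second
application of the covering lemma.

Two further limitations should be kept in mind. The proof needs the true
distribution to be in the class, since in Step~4 of
Proposition~\ref{propFinite} it must itself be eligible for a shorter name.
And the theorem only asserts existence, since it uses Brouwer's theorem and
compactness. It would be interesting to know for which classes such codes
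can be computed, and at what cost.

\end{document}
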